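# Sequential Probability Assignment from Noisy Data Cannot Avoid the Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational cost of predicting an individual sequence of $n$-bit vectors from noisy observations, with small log-loss regret against Ising models. Mirror descent attains logarithmic regret, but it evaluates the log partition function in every round, and it has been asked whether this can be avoided. We show that in general it cannot. Consider graphs of maximum degree $\Delta$ and parameters of magnitude at most $\beta$. If $(\Delta-1)\tanh\beta<1$, regret $O(n\log T)$ is attainable in polynomial time. If $(\Delta-1)\tanh\beta>1$, then at a suitable constant noise level even regret $T/100+\mathrm{poly}(n)$ is unattainable unless $\mathsf{NP}=\mathsf{RP}$. The same holds at every positive noise level once $\Delta$ and $\beta$ are large enough constants. These lower bounds apply to arbitrary predictions, represented by evaluators or by samplers, and use no cryptographic assumption. For predictors that supply bitwise conditional probabilities, regret $n^{1-\gamma}$ per round is impossible unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The proof constructs Ising models whose clean samples contain the solution of an NP-hard problem, while their noisy samples can be generated without knowing it.

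## I. Introduction

This paper concerns the cost of assigning likelihoods to a stream of states that can only be seen through noise. At time $t$, a Forecaster has seen corrupted versions $z^{t-1}$ of the states $x^{t-1}$. It announces a distribution $q_t$ for the next clean state and pays $\log 1/q_t(x_t)$. Its total loss is compared with that of the best member of an exponential family, chosen with knowledge of the whole clean sequence.

Raginsky, Willett, Horn, Silva and Marcia [1] used this problem as the filtering step of an anomaly detector. Building on Weissman and Merhav [2], they proved that mirror descent has $O(\log T)$ regret despite the noise. Their filter needs the log partition function, which is intractable for one of their main examples, the Ising model. They closed by asking for a filter that neither computes nor approximates it, and suggested pseudo-likelihood as a possible route. We prove that, unless $\mathsf{NP}=\mathsf{RP}$, no efficient filter of any design retains the regret guarantee.

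### A. Contributions

Hardness of the partition function does not by itself answer the question, for three reasons:

- The Forecaster may be *improper*: its predictions need not be Ising models.
- The Forecaster sees data, which can reveal configurations that are hard to find. A reduction must manufacture these data without solving the problem they encode.
- With bounded degrees and couplings, every encoded constraint is violated with constant probability.

Our construction has two components:

- *Hiding*: building a Gibbs distribution that encodes a random solution of a given circuit, tolerates constant-rate errors, and reveals almost nothing when a small constant fraction of it is observed at random.
- *Embedding*: reproducing this distribution exactly inside an Ising model, so that the channel conceals all but such a fraction.

They yield the following results.

*1)* Improper prediction from noisy data is NP-hard as soon as $(\Delta-1)\tanh\beta>1$, provided the noise exceeds a constant depending on $\Delta$ and $\beta$. Below this threshold, logarithmic regret is efficiently attainable at every noise level.

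*2)* Every positive noise level makes the problem NP-hard for some constants $\Delta$ and $\beta$.

*3)* In these cases, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, an efficient Forecaster that supplies bitwise conditional probabilities cannot improve on the $O(nT)$ regret of uniform guessing by any power of $n$.

The threshold is the one known for approximate counting [3]–[5]. Recovering parameters from sufficient statistics alone is NP-hard [6], [7], but this does not constrain an improper method that sees the data. Lower bounds for improper distribution learning have rested on cryptographic assumptions since Kearns et al. [8]. Circuits were embedded in Markov random fields with hidden vertices in [9], [10].

The closest earlier result is due to Risteski and Vuong [11]. Under the computational Diffie–Hellman assumption, they show that learning a sampler from *clean* samples is hard for Ising models just beyond a spectral threshold. Our lower bounds need noise. In return, they rest on the weakest possible assumption, hold at bounded degree, and cover likelihood evaluation as well as sampling. We are not aware of an earlier NP-hardness result for learning Ising models with unrestricted hypotheses and arbitrarily many (polynomially bounded) samples.

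### B. Notation

Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. Two distributions are *within $\eta$* if their total variation distance is at most $\eta$. The integer $\Delta\ge3$ and the rationals $\beta>0$ and $\varepsilon\in(0,1/2)$ are constants. We write $\rho=1-2\varepsilon$.

## II. Preliminaries

### A. Ising models and noisy observations

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, and let $\mathsf X=\{-1,+1\}^V$. The vector $\phi(x)\in\mathbb R^d$, $d=|V|+|E|$, lists the spins $x_v$ and the products $x_ux_v$ for $uv\in E$. The comparison class is
$$p_\theta(x)=\exp\{\langle\theta,\phi(x)\rangle-\Phi(\theta)\},\qquad \theta\in\Lambda=[-\beta,\beta]^d .$$
The $\theta_{uv}$ are *couplings*, the $\theta_v$ are *fields*, and $e^{\Phi(\theta)}$ is the partition function.

The observation $z_t$ is obtained by flipping each spin of $x_t$ independently with probability $\varepsilon$. Equivalently, each spin is *revealed* with probability $\rho$ and is otherwise replaced by a uniform sign.

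### B. Efficient Forecasters

**Definition 1.** An *efficient Forecaster* is a randomized algorithm that receives $G$, $T$ and $z^{t-1}$ and outputs, in time polynomial in $n$ and $T$, a representation of $q_t$. It uses one of three representations:

1. An *evaluator* is a circuit that computes a rational $q_t(x)\ge0$, where $\sum_xq_t(x)\le1$.
2. A *sampler* is a circuit that maps uniform bits to a sample from $q_t$.
3. A *chain* is an ordering of $V$ and a circuit that computes the dyadic conditional probability of each spin given the earlier ones.

A chain provides both an evaluator and a sampler. The regret is
$$R_T=\max_{x^T}\Big\{\mathbb E\sum_{t=1}^T\log\frac1{q_t(x_t)}-\min_{\theta\in\Lambda}\sum_{t=1}^T\log\frac1{p_\theta(x_t)}\Big\},$$
where the expectation is over the noise and the Forecaster's coins.

### C. Background on the uniqueness threshold

We use three published results.

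**Fact 1** ([15, Theorem 3]). If $(\Delta-1)\tanh\beta<1$, the partition function of an Ising model with degrees at most $\Delta$, couplings in $[-\beta,\beta]$ and arbitrary fields can be approximated within a factor $e^{\pm\eta}$ in deterministic time $\mathrm{poly}(n,1/\eta)$.

**Fact 2** (from [16]). If $\mathsf{NP}=\mathsf{RP}$, such an approximation is available for all $\Delta$ and $\beta$, with failure probability $\zeta$, in randomized time $\mathrm{poly}(n,1/\eta,\log1/\zeta)$.

The *star distribution* on $\{-1,+1\}^j$ is
$$S_{j,m}(\sigma)=\frac12\sum_{s=\pm1}\prod_{i=1}^j\frac{1+ms\sigma_i}{2}.$$
It is the law of $j$ independent noisy copies of a uniform *center* $s$.

**Fact 3** (zero-field case of [4, Proposition 4.2]). If $(\Delta-1)\tanh\beta>1$, there is $m_*\in(0,1)$ with the following property. For all $j$ and $\eta>0$, some graph of maximum degree $\Delta$ has $j$ vertices of degree at most $\Delta-1$ whose joint law, with all couplings $-\beta$ and no fields, is within $\eta$ of $S_{j,m_*}$.

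In [4] the graph is bipartite, and the distinguished spins are asymptotically independent given the phase. Fact 3 keeps those on one side. The two phases bias them in opposite directions, and flip symmetry makes the mixture even.

## III. Filtering: The Complexity of Probability Assignment in Noise

### A. Regret bounds for efficient Forecasters

We begin with the upper bound. It combines the unbiased-gradient approach of [1] with the analysis of [17] and Facts 1 and 2. We include it to show that the lower bounds are sharp.

**Theorem 1 (Logarithmic regret).** *Suppose that $(\Delta-1)\tanh\beta<1$ or that $\mathsf{NP}=\mathsf{RP}$. Then an efficient Forecaster that outputs chains achieves*
$$R_T\le C\rho^{-4}\,n\,(1+\log T),$$
*where $C$ depends only on $\Delta$ and $\beta$.*

*Proof:* Appendix A. ∎

Our main result is the converse.

**Theorem 2 (Hardness of improper prediction).** *There are constants $\varepsilon_0(\Delta,\beta)<1/2$, $\Delta_0(\varepsilon)$ and $\beta_0(\varepsilon)$ for which the following holds. Assume either*

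- *(A) $(\Delta-1)\tanh\beta>1$ and $\varepsilon\ge\varepsilon_0(\Delta,\beta)$, or*
- *(B) $\Delta\ge\Delta_0(\varepsilon)$ and $\beta\ge\beta_0(\varepsilon)$.*

*Let $a$ be any polynomial and let $\gamma>0$.*

1. *If an efficient Forecaster that outputs evaluators, or one that outputs samplers, has $R_T\le T/100+a(n)$ for all $G$ and $T$, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If an efficient Forecaster that outputs chains has $R_T\le n^{1-\gamma}T+a(n)$ for all $G$ and $T$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

Any bound of the form $\mathrm{poly}(n)T^{1-\gamma}$ is at most $T/100+\mathrm{poly}(n)$. In cases (A) and (B), such regret is therefore efficiently attainable **if and only if** $\mathsf{NP}=\mathsf{RP}$. By Fact 2, a filter attaining it would yield a polynomial-time approximation scheme for the partition function.

**Remark 1.** The proof of part 1 uses only i.i.d. data from a zero-field model $p_\theta$, and $\theta$ may be disclosed to the Forecaster. It shows that it is NP-hard to produce, from polynomially many noisy samples, any sampler or evaluator at expected total variation distance at most $1/10$ from $p_\theta$. Estimating $\theta$ itself is easy at every $\beta$, since the noise can be inverted on each neighborhood; see also [18].

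**Remark 2.** Applebaum, Barak and Xiao [12] found barriers to basing the hardness of improper PAC learning on NP. Known ways around them restrict the size of the hypothesis [13] or the number of samples [14]. Here noise plays that role: the reduction never has to sample from the distribution on which the Forecaster is scored.

### B. Ising models whose noisy versions are easy to sample

Theorem 2 rests on the following construction. The distribution $\nu$ in it is a *decoy*. It encodes only a trivial solution, yet through the channel it looks like $p_\theta$.

**Theorem 3 (Decoys).** *Assume (A) or (B). Let $c$ be a Boolean circuit with $k\ge4$ inputs and $c(0)=1$, and put $\mathsf S=c^{-1}(1)$. In polynomial time one can construct a graph $G$ and a zero-field $\theta\in\Lambda$ such that, for some distribution $\nu$ on $\mathsf X$:*

- *(P1) $\nu$ can be sampled within $2^{-k}$ in polynomial time.*
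- *(P2) The channel outputs under $\nu$ and under $p_\theta$ are within $2^{-k}$.*
- *(P3) There is a polynomial-time map $\widehat w:\mathsf X\to\{0,1\}^k$ whose law under $p_\theta$ is within $2^{-k}$ of uniform on $\mathsf S$, and $\nu(\widehat w\ne0)\le2^{-k}$.*
- *(P4) There is a positive polynomial-time function $u$ with $\nu\le u\le1.05\,|\mathsf S|\,p_\theta$.*

Sections IV and V prove this theorem. We first deduce the main result.

*Proof of Theorem 2:* Take a formula $F$ of length $\ell$, regarded as having $\ell$ variables, and set $k=2\ell$. Let $c(w)=1$ if $w=0$ or if the first $\ell$ bits of $w$ satisfy $F$. Then $\mathsf S=\{0\}$ if $F$ is unsatisfiable, and $|\mathsf S|\ge2^\ell$ otherwise. Apply Theorem 3. We may assume that $a$ takes positive integer values.

*Part 1.* Let $T=100a(n)$, and suppose first that the $x_t$ are i.i.d. from $p_\theta$. Since $q_t$ is independent of $x_t$,
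$$\sum_{t=1}^T\mathbb E\,D(p_\theta\|q_t)\le R_T\le T/50. \tag{1}$$
Let $q=q_t$ for a uniformly random $t$, and put $\tau=1-\sum_x\min\{p_\theta(x),q(x)\}$. Apply Pinsker's inequality, with any missing mass of $q$ placed on an extra symbol. Together with Jensen's inequality, it gives $\mathbb E\tau\le1/10$.

The reduction instead feeds the Forecaster noisy samples from $\nu$. By (P1) and (P2), this changes the law of $q$ by at most $2T2^{-k}=o(1)$ as $\ell\to\infty$. So we obtain, in polynomial time, a $q$ with $\mathbb E\tau\le0.1+o(1)$.

Suppose $q$ is a sampler. Draw $x\sim q$ and test whether the first $\ell$ bits of $\widehat w(x)$ satisfy $F$. If $F$ is satisfiable, (P3) shows that this succeeds with probability at least $0.9-o(1)$. Hence $\mathsf{NP}=\mathsf{RP}$.

Suppose $q$ is an evaluator. Draw $x\sim\nu$ and answer "unsatisfiable" with probability $\min\{1,q(x)/u(x)\}$. If $F$ is unsatisfiable, then $\nu\le u\le1.05p_\theta$, so given $q$ this answer has probability at least
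$$\sum_x\nu(x)\frac{\min\{p_\theta(x),q(x)\}}{1.05\,p_\theta(x)}\ge\frac1{1.05}-\tau .$$
If $F$ is satisfiable, then $\nu\le u$ bounds the probability of this answer by
$$\sum_x\min\{\nu(x),q(x)\}\le\nu(\widehat w\neq0)+p_\theta(\widehat w=0)+\tau=\tau+o(1).$$
Thus SAT is in $\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ [19].

*Part 2.* Pad with isolated spins so that every formula of length $\ell$ gives a model on $n_0=\mathrm{poly}(\ell)$ spins. Choose $M=\mathrm{poly}(\ell)$ so that $n=Mn_0$ satisfies $n^{1-\gamma}\le M/200$, and let $T=200a(n)$.

Let $\mathcal F$ be any nonempty set of satisfiable formulas of length $\ell$. Draw $F_1,\dots,F_M$ independently and uniformly from $\mathcal F$. Let $p=p_1\otimes\dots\otimes p_M$ be the model on the disjoint union of their graphs. As in (1), $\mathbb E\,D(p\|q)\le M/100$.

Let $x\sim p$ be a fresh sample. Define a distribution $q^{(i)}$ on block $i$ by running through the chain $q$, drawing the spins of block $i$ from its conditionals and copying all other spins from $x$. Then $q(x)=\prod_iq^{(i)}(x^{(i)})$, where $x^{(i)}$ is block $i$ of $x$. Given the formulas, $q^{(i)}$ is independent of $x^{(i)}$. Therefore
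$$\sum_{i=1}^M\mathbb E\,D(p_i\|q^{(i)})=\mathbb E\,D(p\|q)\le M/100 .$$

Some term is at most $1/100$. Fix that $i$. By averaging, we can also fix $t$, the Forecaster's coins, and the formulas, observations and spins of all other blocks, while keeping the term at most $1/100$. These choices form an advice string of polynomial length.

By Markov's inequality, at least half of the formulas $F_i\in\mathcal F$ now have $\mathbb E\,D(p_i\|q^{(i)})\le1/50$. For each of them, the sampler argument of part 1 finds a satisfying assignment with probability at least $0.9-o(1)$. Start with all satisfiable formulas of length $\ell$ and repeat on those that remain. After at most $\ell+1$ advice strings, none remain. Thus SAT is in $\mathsf{RP/poly}=\mathsf{P/poly}$. ∎

## IV. Hiding: A Gibbs Distribution That Withstands Random Probing

We first make a circuit both private and reliable when every gate, including every source of randomness, may fail or leak. The ideas in this step are known: masking [20], security against random probing [21], its proof by recursive composition [22], and fault tolerance by repetition and concatenation [24], [25]. Faults and leakage are treated together in [23]. We give a complete construction because we need a specific form of the guarantee. We then turn the circuit into a Gibbs distribution that favors accepting computations.

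### A. Circuits and attacks

A *circuit* is an acyclic arrangement of four kinds of gates:

- RAND, which outputs a uniform bit;
- NAND;
- COPY, which has one input and two outputs;
- OUT, which has one input and no output.

Each wire leads from one gate to one other gate. Boolean functions and fan-out trees are built from NAND and COPY.

An *attack* declares some gates *corrupted* and some *tapped*. OUT gates are always tapped. A wire is *sound* if the gate it leaves is not corrupted. The gates are executed in a fixed topological order, in the presence of a computationally unbounded randomized adversary. At gate $g$:

1. If $g$ is corrupted or tapped, the adversary sees its sound inputs.
2. The adversary chooses the values of its unsound inputs.
3. If $g$ is not corrupted, it computes its outputs. If it is also tapped, the adversary sees them.

The adversary's *view* consists of its coins and everything it has seen.

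A *compiler* turns a circuit $C$ into a circuit $C'$. It replaces each wire by a *bundle* of wires with a decoding rule, and each gate by a *gadget*. Gadgets are executed one after another. The gadget of an OUT gate contains exactly one OUT gate, and other gadgets contain none.

**Definition 2.** An attack on $C$ *covers* an attack on $C'$ if, for each adversary for $C'$, there are an adversary for $C$ (the *simulator*) and a coupling of the two executions such that:

- (S1) The view in $C'$ is a function of the view in $C$.
- (S2) The bundle of each sound wire of $C$ decodes to that wire's value, whatever values are placed on the bundle's unsound wires.
- (S3) If an OUT gate of $C$ is uncorrupted and has a sound input, then the same is true of the OUT gate in its gadget, and the two inputs are equal.

Covering is preserved under composition of compilers, by gluing the couplings.

### B. Masking and repetition

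The *masking compiler* $\mathcal M$ replaces a wire by three *shares*, decoded by their sum modulo 2. RAND becomes three RAND gates. OUT becomes a circuit that sums the shares, followed by OUT.

Each output of a COPY or NAND gate is a sum of at least two *terms* $v_l$, each involving at most one share of each input. For COPY, the terms are the three shares. For NAND, they are the nine products of a share of one input with a share of the other, with 1 added to the first. The gadget consists of the following disjoint subcircuits, executed in this order:

- a fan-out tree for each input share;
- for each output and each term, a *row* that computes $v_l$ and produces bits $v_{l1},v_{l2},v_{l3}$, uniformly random subject to having sum $v_l$;
- for each output and each $j\le3$, a *column* that computes the output share $\sum_lv_{lj}$.

**Lemma 1.** *Any attack on $\mathcal M(C)$ is covered by the following attack on $C$. Corrupt each gate whose gadget contains a corrupted gate, and each non-OUT gate whose gadget contains at least two tapped gates. Tap only the OUT gates.*

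*Proof:* Appendix B. ∎

The *repetition compiler* $\mathcal R$ replaces a wire by five *lines*, decoded by majority. A *layer* fans out each of five lines to five disjoint majority circuits, which produce five new lines. A *restorer* is two layers in series. The gadgets are as follows.

- NAND and COPY: a restorer on each input, then five copies of the gate acting line by line.
- RAND: two *branches*, each consisting of a RAND gate fanned out to five lines and followed by a restorer. Five disjoint circuits then add the branches line by line.
- OUT: a majority circuit followed by OUT.

**Lemma 2.** *Any attack on $\mathcal R(C)$ that taps only OUT gates is covered by the following attack on $C$. A non-OUT gate is tapped if its gadget contains exactly one corrupted gate, and corrupted if it contains more. An OUT gate is corrupted if its gadget contains any corrupted gate.*

*Proof:* Appendix C. ∎

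### C. From circuits to Gibbs distributions

A *network* consists of gates joined by directed binary wires. Each gate has at most four wires, of which at most two are outgoing. Gate $g$ carries a strictly positive *factor* $\psi_g$, a function of its wires. The network defines the distribution
$$\mu(\xi)=Z^{-1}\prod_g\psi_g(\xi)$$
on assignments $\xi$ to the wires.

A *$\delta$-probing* selects gates independently of one another and of $\xi$, each with probability at most $\delta$. Its *transcript* is the set of selected gates together with the values on their wires.

**Lemma 3.** *There are a constant $\delta>0$ and a finite list of rational factors with the following property. Given $c$ as in Theorem 3, one can construct in polynomial time a network using these factors, a polynomial-time decoder $w=w(\xi)\in\{0,1\}^k$, and a number $\widehat Z$. Writing $\mu_0=\mu(\cdot\mid w=0)$, for every $\delta$-probing:*

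- *(a) Under $\mu$, the law of $w$ is within $4^{-k}$ of uniform on $\mathsf S$.*
- *(b) The transcripts under $\mu$ and $\mu_0$ are within $4^{-k}$.*
- *(c) Under each of $\mu$ and $\mu_0$, with probability at least $1-4^{-k}$, no alteration of the wires leaving probed gates changes $w$.*
- *(d) $Z\le1.02\,|\mathsf S|\widehat Z$ and $\widehat Z\le1.02\,Z\mu(w=0)$.*
- *(e) $\mu_0$ can be sampled within $4^{-k}$ in polynomial time.*

*Proof:* Appendix D. ∎

## V. Embedding: Exact Simulation by Ising Models

It remains to represent the network by an Ising model. Substituting a large graph for each spin is the method of [3], [4], [11], and it reproduces the distribution approximately. This is not enough here. With pieces of constant size, the errors accumulate over the network. With pieces of growing size, the encoded bits become visible through the noise. We therefore make pieces of constant size *exact*, by a fixed-point argument.

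### A. Exact modules

A *module* is a zero-field Ising model with $j$ distinguished spins, called *terminals*. Its *signature* is the joint law of the terminals. Signatures lie in the set $\mathcal P_j$ of strictly positive distributions on $\{-1,+1\}^j$ that are invariant under a global flip. A module is *admissible* if its degrees are at most $\Delta$, its terminals have degree at most $\Delta-1$, and its couplings lie in $[-\beta,\beta]$.

The next lemma is a form of the universality of pairwise interactions [27], [28].

**Lemma 4.** *For each $j$ there are modules $U_\lambda(Q)$, indexed by $\lambda>0$ and $Q\in\mathcal P_j$, all on one graph and with couplings continuous in $Q$. As $\lambda\to\infty$, the signature of $U_\lambda(Q)$ converges to $Q$, uniformly on compact sets. Moreover, every element of $\mathcal P_j$ is exactly the signature of one of these modules.*

**Lemma 5 (Exact stars).** *If $(\Delta-1)\tanh\beta>1$, there is a rational $m>0$ such that, for every $j$, some admissible module has signature exactly $S_{j,m}$.*

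*Proofs:* Appendix E. ∎

### B. From noise to probing

The second property below follows the reduction of noisy leakage to random probing in [26].

**Lemma 6.** *Take $\delta$ and the factors of Lemma 3. The constants in (A) and (B) can be chosen so that the following holds in either case. For any network with these factors, one can construct in polynomial time a graph $G$, a zero-field $\theta\in\Lambda$, a number $\Gamma$ and an efficiently samplable kernel $\Pi(x|\xi)$ such that*
$$e^{\langle\theta,\phi(x)\rangle}=\Gamma\sum_\xi\Pi(x|\xi)\prod_g\psi_g(\xi). \tag{2}$$
*Furthermore, for every $\xi$ and $x\sim\Pi(\cdot|\xi)$:*

- *(i) There is a polynomial-time estimate $\widehat\xi(x)$ that differs from $\xi$ only on wires leaving the gates selected by some $\delta$-probing.*
- *(ii) The channel output $z$ can be generated from the transcript of some $\delta$-probing, by a randomized rule that does not depend on $\xi$.*

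*Proof:* Appendix F. ∎

All real constants in the construction are computable to any precision in polynomial time. Computations with them are carried out with exponentially small error.

*Proof of Theorem 3:* Apply Lemma 6 to the network of Lemma 3. By (2), $p_\theta=\mu\Pi$ and $e^{\Phi(\theta)}=\Gamma Z$. Put $\nu=\mu_0\Pi$ and $\widehat w(x)=w(\widehat\xi(x))$.

Property (P1) follows from (e), and (P2) from (b) and (ii). Property (P3) follows from (a), (c) and (i). Finally, (d) gives
$$\nu(x)\le\frac{p_\theta(x)}{\mu(w=0)}\le\frac{1.02\,e^{\langle\theta,\phi(x)\rangle}}{\Gamma\widehat Z}\le1.02^2\,|\mathsf S|\,p_\theta(x).$$
To obtain (P4), let $u(x)$ be the third expression, rounded up by a factor of at most $1.005$. ∎

## VI. Conclusion

We have shown that efficient probability assignment from noisy data, with small regret against Ising models, is in general possible only if partition functions can be approximated efficiently. At sufficiently high constant noise, the transition occurs exactly at the uniqueness threshold. Pseudo-likelihood can still estimate parameters and supply unnormalized anomaly scores. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient method can turn such scores into beliefs with the regret guarantee of [1].

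We have not settled the case in which $\Delta$ and $\beta$ are fixed above the threshold and the noise is very small or absent. Decoys cannot settle it. For small $\varepsilon$, the posterior of $x$ given $z$ is an Ising model with strong fields, which satisfies Dobrushin's condition and is easy to sample. A decoy would then give a sampler for $p_\theta$ itself. Locating the critical noise level for Theorem 3 is a natural next problem.

## Appendix

### A. Proof of Theorem 1

For $\theta\in\Lambda$, the conditional probability of a spin value given any other spins is at least $\kappa=(1+e^{2\beta(\Delta+1)})^{-1}$.

We first check strong convexity. For $b\in\mathbb R^d$, put $s_v=b_v^2+\sum_{u\sim v}b_{uv}^2$. A proper coloring with $\Delta+1$ colors gives an independent set $I$ with $\sum_{v\in I}s_v\ge\|b\|^2/(\Delta+1)$. Given the spins outside $I$, those in $I$ are independent, with variance at least $2\kappa$. The law of the neighbors of any vertex is at least $(2\kappa)^\Delta$ times the uniform law. Hence
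$$\mathrm{Var}_\theta\langle b,\phi\rangle\ge2\kappa\sum_{v\in I}\mathbb E_\theta\Big(b_v+\sum_{u\sim v}b_{uv}x_u\Big)^2\ge\frac{(2\kappa)^{\Delta+1}}{\Delta+1}\|b\|^2 .$$
So $\Phi$ is $\alpha$-strongly convex on $\Lambda$ for a rational $\alpha=\alpha(\Delta,\beta)>0$.

Fixing some spins only changes the fields of the others. Facts 1 and 2 therefore approximate all conditional probabilities. Given $\theta_t\in\Lambda$, they yield a chain $q_t$ and a vector $g_t\in[-1,1]^d$ with
$$\max_x\log\frac{p_{\theta_t}(x)}{q_t(x)}\le\frac1T,\qquad\|g_t-\nabla\Phi(\theta_t)\|_\infty\le\frac1T .$$
In the randomized case, we fix the coins inside the circuit for $q_t$. A union bound over its exponentially many inputs lets us make the failure probability at most $1/T$. Clipping the conditionals to $[\kappa/2,1-\kappa/2]$ makes a failure cost $O(n)$.

The vector $\widehat\phi(z)$ with entries $z_v/\rho$ and $z_uz_v/\rho^2$ is unbiased for $\phi(x)$. Start at $\theta_1=0$, and let $\theta_{t+1}$ be the Euclidean projection onto $\Lambda$ of $\theta_t-(g_t-\widehat\phi(z_t))/(\alpha t)$. For $\widehat\ell_t(\theta)=\Phi(\theta)-\langle\theta,\widehat\phi(z_t)\rangle$ and any $\theta\in\Lambda$, strong convexity and nonexpansiveness of the projection give
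$$\begin{aligned}\widehat\ell_t(\theta_t)-\widehat\ell_t(\theta)\le{}&\frac{\alpha(t-1)}2\|\theta_t-\theta\|^2-\frac{\alpha t}2\|\theta_{t+1}-\theta\|^2\\&+\frac{2d}{\alpha t\rho^4}+2\beta d\,\|g_t-\nabla\Phi(\theta_t)\|_\infty .\end{aligned}$$
Sum over $t$ and take expectations. Since $\theta_t$ is independent of the noise at time $t$, the left side becomes the expected regret of $p_{\theta_t}$ against $p_\theta$. Replacing $p_{\theta_t}$ by $q_t$ adds $O(n)$, and $d\le(1+\Delta/2)n$. ∎

### B. Proof of Lemma 1

Let each sound wire of $C$ carry the sum of its shares. The simulator runs the given adversary and records some shares, which we call *exposed*. We maintain the following invariant between gadgets.

*Condition on the simulator's records and on all wire values of $C$ so far. Then the bundles of the sound wires not yet read are independent. Each has at most one exposed share, and is uniform subject to that share and its sum.*

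Suppose the next gate is corrupted or is an OUT gate. The simulator sees its sound inputs, completes their bundles according to the invariant, and runs the whole gadget. Its unsound inputs come from gadgets that the simulator has already run in full, with any missing shares supplied by the adversary.

Otherwise, the gadget has no corrupted gate and at most one tapped gate. For RAND, a tap exposes one share, which is uniform and independent of the sum. For NAND and COPY, there are three locations for a tap.

- *In a fan-out tree.* Expose the corresponding input share.
- *In a row.* Expose the input shares of that row and its random bits.
- *In column $j$.* Expose the bits $(v_{lj})_l$. They are uniform and independent of the inputs and of the earlier view. They determine output share $j$.

In each case the exposed data determine what the tap shows. At most two shares of any sound input are now exposed. Two shares are uniform and independent of the sum, so the simulator can draw the new data without knowing any sound value of $C$.

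Each output has an untapped row. The fresh randomness of that row makes the output bundle uniform subject to its sum and, in the third case, share $j$. This holds conditionally on all other bundles and records, so the invariant persists.

For every unsound input, the simulator supplies the sum of the shares that the gadget reads. A gadget without corrupted gates computes the correct function of these sums, and all its outputs are sound. This gives (S1)–(S3). ∎

### C. Proof of Lemma 2

Call a bundle *good for $b$* if at least four of its lines are sound and carry $b$.

A layer with no corrupted gate turns any input into five equal sound lines. A layer with at most one corrupted gate preserves goodness for $b$. Indeed, a corruption in a fan-out tree leaves every majority circuit with three correct inputs, and a corruption in a majority circuit affects only one output line.

Now consider a restorer with at most one corrupted gate. It preserves goodness for $b$. Since one of its layers is intact, its output is good for some value whatever its input. If it has no corrupted gate, all five output lines are sound and agree.

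The simulator runs in full the gadget of every corrupted or tapped gate. We maintain two properties: the bundle of each sound wire is good for its value, and it consists of five sound copies of that value if its source is untapped. The simulator thus knows an input bundle whenever it is shown the corresponding value, or has already run the source gadget.

- *Corrupted gates and OUT gates.* The simulator sees the sound inputs and runs the gadget. An intact majority circuit gives (S3).
- *Other gates with no corruption in the gadget.* The adversary sees nothing. The simulator asks it for the values of the unsound lines, and supplies the majority for each unsound input of $C$.
- *Tapped NAND and COPY gates.* The simulator sees the sound inputs and runs the gadget. For each unsound input, it supplies the value for which the restorer's output is good. The single corruption lies in one restorer or in one copy of the gate, so each output has at most one bad line.
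- *Tapped RAND gates.* If the corruption lies in a branch, the adversary sees nothing of the other branch while the gadget runs. Otherwise both branches are intact. Either way, the output is good for a bit that is uniform given the past. The simulator is shown this bit and samples a run of the gadget conditioned on it.

Each case preserves the two properties and reproduces the adversary's view. ∎

### D. Proof of Lemma 3

*Construction.* Let $K$ bound the number of gates into which $\mathcal R\circ\mathcal M$ expands one gate. Set
$$\delta=\frac1{200K^2},\qquad\eta=2^{-4k},\qquad L=5k,$$
and let $h$ be least with $3^h\ge10L$.

Let $C_0$ draw $k$ random bits, evaluate $c$ on them, and copy the result to $L3^h$ OUT gates. Put $C_{i+1}=\mathcal R(\mathcal M(C_i))$, and let $r$ be least with $|C_0|\,100^{-2^r}\le\eta$. Then $2^r=O(k+\log|C_0|)$, so $|C_r|\le K^r|C_0|$ is polynomial. Define $w(\xi)$ by recursively decoding the bundles of the $k$ random bits.

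Remove the OUT gates of $C_r$, and call their input wires $y$. Feed $y$ into $L$ disjoint ternary trees of majority gates, each of depth $h$. Let every gate *fail* independently with probability $\delta$, in which case its outputs are independent uniform bits. Write $\mathbb P$ for this random computation, and let $\psi_g$ be the transition probability of gate $g$.

Finally, send each root value $b_i$ to a gate with factor $2^{b_i}$. All factors are strictly positive and come from a fixed finite list.

Let $\chi(y^{(i)})$ be the probability that $b_i=1$ given the leaves $y^{(i)}$ of tree $i$. It is nondecreasing in each leaf. Let $\chi_*$ be its value when all leaves equal 1, and define
$$W=\prod_{i=1}^L\frac{2^{b_i}}{1+\chi_*},\qquad\overline W(y)=\mathbb E[W\mid y]=\prod_{i=1}^L\frac{1+\chi(y^{(i)})}{1+\chi_*}\le1 .$$
Then $\mu\propto W\,\mathbb P$ and $Z=(1+\chi_*)^L\,\mathbb EW$. Put $\widehat Z=2^{-k}(1+\chi_*)^L$.

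*Privacy and reliability under $\mathbb P$.* Let $\omega$ record which non-OUT gates of $C_r$ fail and which are probed, and declare all these gates corrupted. Given $\omega$, the computation is an execution with an adversary that imitates the corrupted gates. Its view determines $y$ and all probed values in $C_r$. Lemmas 1 and 2 give covering attacks on $C_{r-1},\dots,C_0$, each tapping only OUT gates.

At each level, distinct gates are corrupted independently, because they have disjoint sets of descendants. A non-OUT gate of $C_i$ is corrupted only if at least two of its at most $K$ descendants in $C_{i+1}$ are corrupted. If $\pi_i$ is the largest corruption probability of a non-OUT gate of $C_i$, then $\pi_r\le2\delta$ and $\pi_i\le(K\pi_{i+1})^2$. Hence
$$K^2\pi_{r-i}\le100^{-2^i}.$$
The event $\Omega$ that no non-OUT gate of $C_0$ is corrupted therefore has probability at least $1-\eta$. Each OUT gate of $C_0$ is corrupted with probability at most $K\sum_i\pi_i<0.05$, independently of the others and of $\Omega$.

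Fix $\omega\in\Omega$. All wires of $C_0$ are sound, and its adversary sees only the value of $c$. Properties (S1)–(S3) give three conclusions:

1. The decoded word $w$ is uniform, and is unchanged by altering wires that leave probed gates.
2. Given $w$, the joint law of $y$ and the probed values in $C_r$ depends only on $c(w)$. The same is then true of $W$ and the full transcript.
3. Each $y_j$ equals $c(w)$ unless the $j$th OUT gate of $C_0$ is corrupted.

By the first two conclusions, there are numbers $A_0,A_1\le1$ with
$$\mathbb E[W;\ \Omega,\ w=w']=2^{-k}A_{c(w')}\quad\text{for all }w'. \tag{3}$$

*The effect of the weight $W$.* A noisy majority gate maps independent inputs of mean $v$ to an output of mean
$$f(v)=\delta/2+(1-\delta)(3v^2-2v^3).$$
This function is increasing and satisfies $f(1-v)=1-f(v)$. It maps $[0.95,1]$ into itself, with derivative at most $1/3$ there. Writing $f^h$ for its $h$th iterate, we have $\chi_*=f^h(1)\ge0.95$ and
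$$\chi_*-f^h(0.95)\le0.05\cdot3^{-h}\le0.005/L .$$
Conclusion 3, independence and monotonicity now give
$$A_1\ge(1-\eta)\Big(\frac{1+f^h(0.95)}{1+\chi_*}\Big)^L\ge0.99,\qquad A_0\le\Big(\frac{1.05}{1.95}\Big)^{5k}\le\eta .$$

Let $\Omega'=\Omega\cap\{w\in\mathsf S\}$. Since $\overline W\le1$, the complement of $\Omega'$ contributes at most $\mathbb P(\Omega^c)+A_0\le2\eta$ to $\mathbb EW$. By (3), the event $\Omega'\cap\{w=0\}$ contributes at least $0.99\cdot2^{-k}$. Extend $\mu$ and $\mu_0$ to include the failure and probing indicators. Under either measure, $\Omega'$ fails with probability at most $3\cdot2^{-3k}$.

Under $\mu$ conditioned on $\Omega'$, conclusions 1 and 2 show that $w$ is uniform on $\mathsf S$ and independent of the transcript. Conditioning further on $w=0$ does not change the law of the transcript. Since $6\cdot2^{-3k}\le4^{-k}$, this proves (a), (b) and (c).

For (d), note that
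$$Z/\widehat Z=2^k\,\mathbb EW\le|\mathsf S|+2^{k+1}\eta,\qquad Z\mu(w=0)/\widehat Z\ge A_1\ge0.99 .$$

*Sampling from $\mu_0$.* The fully expanded gadgets of the $k$ RAND gates have no inputs and are independent. Each decodes to 0 with probability at least $(1-\eta)/2$. Proceed as follows.

1. Sample each of these gadgets by rejection until it decodes to 0.
2. Run the rest of $C_r$ with failures. Accept with probability $\overline W(y)$, and otherwise return to step 1.
3. For each tree, repeatedly run it from its leaves, accepting with probability $2^{b_i-1}$.

The result has law $\mu_0$. The quantity $\overline W(y)$ is computed by recursion on the trees. Step 2 accepts with probability
$$\mathbb E[W\mid w=0]\ge\frac{0.99\cdot2^{-k}}{2^{-k}+\eta}>0.9 .$$
Every loop thus has constant success probability, and truncating the loops gives (e). ∎

### E. Proofs of Lemmas 4 and 5

The set $\mathcal P_j$ is open in its affine hull. We use the following consequence of Brouwer's theorem.

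*(FP) Let $\mathcal B\subset\mathcal P_j$ be a closed Euclidean ball in the affine hull, with center $P$ and radius $\varrho$. Let $\Psi$ be a continuous map from $\mathcal B$ to the affine hull with $\|\Psi(Q)-Q\|\le\varrho$. Then $\Psi(Q)=P$ for some $Q\in\mathcal B$.*

Indeed, $Q\mapsto P+Q-\Psi(Q)$ maps $\mathcal B$ into itself and so has a fixed point.

*Lemma 4.* For each $a\in\{-1,+1\}^j$ with $a_1=1$, put $b_a=\log(2Q(a)/\min Q-1)$. Introduce a spin $\tau_a$, and add to the exponent the term
$$\frac{1+\tau_a\sigma_1}2\Big(b_a-\lambda\sum_{i=1}^j\frac{1-a_i\sigma_1\sigma_i}2\Big).$$
Because $\sigma_1^2=1$, this term is a constant plus pairwise couplings. Summing over $\tau_a$ gives the factor $1+\exp\{b_a-\lambda\,\mathrm{dist}(a,\sigma_1\sigma)\}$, where $\mathrm{dist}$ is Hamming distance. As $\lambda\to\infty$, the product of these factors tends to $2Q(\sigma)/\min Q$, uniformly for $Q$ in compact sets. The last assertion of the lemma follows from (FP). ∎

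*Substitution.* Let $H$ be a zero-field Ising model with couplings $J_{uv}$, and let $m\in(0,1)$. Choose an integer $N$ with $\tanh(|J_{uv}|/N)\le m^2\tanh\beta$ for all edges. Replace each spin of $H$ by a copy of an admissible module with sufficiently many terminals. For each edge $uv$, join $N$ previously unused terminals of copy $u$ to $N$ previously unused terminals of copy $v$ by a matching. Give these links the coupling $J'$ defined by
$$m^2\tanh J'=\tanh(J_{uv}/N).$$
The resulting model has degrees at most $\Delta$ and couplings in $[-\beta,\beta]$.

Suppose the module's signature is exactly a star with parameter $m$. Expand the weight of each copy as a sum over its center $s_v$. Summing over the two ends of a link gives
$$\sum_{\sigma,\sigma'}\frac{1+ms_u\sigma}2\,\frac{1+ms_v\sigma'}2\,e^{J'\sigma\sigma'}=\cosh J'\,\big(1+m^2s_us_v\tanh J'\big)\propto e^{J_{uv}s_us_v/N}.$$
The substituted model can therefore be generated in three stages:

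1. Draw the centers from $H$.
2. Given the centers, draw the linked pairs and the unused terminals independently. Each unused terminal agrees with its center with probability $(1+m)/2$.
3. Draw the interior of each copy independently, given its terminals.

The partition function is that of $H$ times a product of known constants, one for each copy and each link.

*Lemma 5.* Fix a rational $m\in(0,m_*)$. Let $\mathcal T$ be the linear map on signed measures induced by flipping each spin independently with probability $(1-m_*)/2$. It is invertible, preserves the affine hull of $\mathcal P_j$, and sends $S_{j,m/m_*}$ to $S_{j,m}$.

Take a ball $\mathcal B\subset\mathcal P_j$ of radius $\varrho$ about $S_{j,m/m_*}$. Fix $\lambda$ so that the signature of $U_\lambda(Q)$ is at Euclidean distance at most $\varrho/2$ from $Q$ throughout $\mathcal B$. The couplings are bounded on $\mathcal B$, so a single $N$ serves for all $Q$.

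Apply the substitution to $U_\lambda(Q)$, with parameter $m_*$ and a module from Fact 3. In each of the $j$ copies that replace terminals of $U_\lambda(Q)$, designate one unused terminal as a terminal of the new model. This gives an admissible module. Call its signature $Q'$, and put $\Psi(Q)=\mathcal T^{-1}Q'$.

The distribution $Q'$ is a jointly continuous function of $Q$ and of the signature of the module from Fact 3. If that signature were exactly a star, $\Psi(Q)$ would be the signature of $U_\lambda(Q)$. So for small enough $\eta$ in Fact 3, we have $\|\Psi(Q)-Q\|\le\varrho$ throughout $\mathcal B$. By (FP), some $Q$ has $\Psi(Q)=S_{j,m/m_*}$, that is, $Q'=S_{j,m}$. ∎

### F. Proof of Lemma 6

In both cases, each wire is represented by an even number $b$ of *port* spins. The wire's value is the parity of the number of negative ports. Each factor $\psi_g$ is then a positive flip-invariant function of at most $4b$ ports.

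Suppose each factor is realized by a module with signature proportional to it. Identify the shared ports and add the exponents. In the resulting zero-field model $H$:

- the wire values have law $\mu$;
- given the wire values, the port blocks are independent and uniform subject to their parities;
- given the ports, the interiors of the modules are independent.

Only finitely many different modules occur, so the degrees and couplings of $H$ are bounded by constants.

*Case (A).* Take $b=2$ and use the exact modules of Lemma 4. Then substitute an exact star from Lemma 5 for each spin of $H$. The description above and the three stages in Appendix E define $\Pi$ and give (2).

Choose the number of terminals so that each copy keeps a fixed odd number of unused ones, whose majority differs from the center with probability at most $\delta/4$. Estimate each port by this majority. The errors are independent of one another and of $\xi$. Probe a gate if one of the at most four ports on its outgoing wires is estimated wrongly. This proves (i).

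For (ii), generate $x$ from $\xi$ and a random seed independent of $\xi$. The spins in the copy that replaces $v\in H$ depend only on the seed and on the centers of $v$ and its neighbors. These centers lie in the modules of at most two gates. Hence each spin of $x$ is a function of the seed and the wires at two gates, its *owners*, which may coincide. Each gate occurs as an owner at most $B$ times, for a constant $B=B(\Delta,\beta)$.

For each spin, give each of its two owners an independent coin of bias $\sqrt\rho$. Reveal the spin if both coins equal 1, and otherwise output a uniform sign. This is exactly the channel. Probe a gate if any of its coins equals 1. Gates are then probed independently, each with probability at most $B\sqrt\rho$.

Both owners of a revealed spin are probed. So $z$ is a function of the transcript, the seed, the coins and the uniform signs. Given the set of probed gates, the last three are independent of $\xi$. This proves (ii) whenever $\rho\le(\delta/B)^2$, which defines $\varepsilon_0$.

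*Case (B).* Choose an even $b$ with $\rho^b\le\delta/4$. Consider a factor with $j\le4b$ ports, and a ball $\mathcal B\subset\mathcal P_j$ of radius $\varrho$ about its normalization. Fix $\lambda$ so that the signature of $U_\lambda(Q)$ is at distance at most $\varrho/2$ from $Q$ on $\mathcal B$.

Replace each interior spin $\tau_a$ by the sum $\Sigma_a$ of $b'$ new spins, with $b'$ odd, and add $-\lambda'\Sigma_a^2$ to the exponent. The result is again a zero-field Ising model. As $\lambda'\to\infty$, each $\Sigma_a$ is forced to $\pm1$, and the two values have equally many configurations. Uniformly on $\mathcal B$, the signature therefore tends to that of $U_\lambda(Q)$. The law of the interior given the ports tends to a mixture of products of uniform distributions on the slices $\{\Sigma_a=1\}$ and $\{\Sigma_a=-1\}$.

After the channel, the two slice distributions are exchangeable, so their distance is that of the laws of their sums. Representatives of the two slices can be chosen to differ in one spin and to share $(b'-1)/2$ positive spins. The distance is thus at most that between $Y$ and $Y+1$, where $Y\sim\mathrm{Binomial}((b'-1)/2,\varepsilon)$. This tends to 0 as $b'\to\infty$.

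Choose $b'$, and then $\lambda'$, so large that the following hold for all $Q\in\mathcal B$:

- the signature is at distance at most $\varrho$ from $Q$;
- for all port values $\sigma$, the law $P_\sigma$ of the noisy interior is within $2^{-j-1}\delta$ of one fixed law $P$.

By (FP), some $Q$ realizes the factor exactly. Using these modules, take $H$ itself as the final model. Its degree and coupling bounds define $\Delta_0$ and $\beta_0$. Identity (2) holds, and (i) is immediate because $x$ determines $\xi$.

Since $\min_\sigma P_\sigma\ge P-\sum_\sigma(P-P_\sigma)_+$, the laws $P_\sigma$ share a component of mass $1-\delta/2$. Give each gate a coin of bias $\delta/2$. Draw its noisy interior from the shared component when the coin is 0, and from the remainder of $P_\sigma$ otherwise.

Probe a gate if its coin is 1, or if all $b$ ports of one of its outgoing wires are revealed. This is a $\delta$-probing. For a wire at a probed gate, the transcript gives the parity, so its ports can be sampled. For any other wire, the revealed ports form a proper subset of the block and are uniform whatever the parity. The noisy interiors at both its ends come from the shared components and do not depend on its ports. This proves (ii).

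*Precision.* In case (A), first decrease $\beta$ slightly, staying above the threshold, so that $e^\beta$ is rational. Each case uses finitely many modules, independent of the network. On a fixed graph, the properties required of each module form a semialgebraic condition, with rational coefficients, on the exponentials of its couplings. Such a condition has an algebraic solution whenever it has a real one, by the Tarski–Seidenberg theorem. We fix algebraic solutions once and for all. Then $\theta$, $\Gamma$ and the local probabilities defining $\Pi$ are computable to any precision in polynomial time. ∎
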